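# Cubic Time Is Optimal for Mass-Conserving Quantized Averaging over Dynamic Directed Graphs with Labeled Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantized average consensus in its load-balancing form: indivisible tokens, which can be moved but not copied, must be spread evenly over $n$ agents. The links are directed and uncapacitated. They follow an unknown sequence, fixed in advance, that is jointly strongly connected over windows of $l$ steps. The available bounds for mass splitting on dynamic digraphs are exponential in $n$. Assuming that each agent can recognize an out-neighbor it has met before, we give a randomized algorithm with long control messages that reduces the expected imbalance by a factor $\varepsilon$ in $O(ln^3\log(1/\varepsilon))$ steps. It reaches exact balance in $O(ln^3\log n)$ expected steps. The first bound uses identifiers and knowledge of $n$, and the second needs neither. For large $n$ and $2^{-n/25}\le\varepsilon\le 1/64$, we prove that the first bound is optimal among all algorithms, even with unbounded messages and degrees at most two. If agents know only the number of their out-neighbors, every algorithm needs exponential worst-case time. If agents are deterministic, the best guaranteed gap between the largest and smallest load is $\Theta(n)$.

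## 1 Introduction

Distributed averaging is a basic task in the control and coordination of multi-agent systems. Each agent starts with a value, and the agents must reach the average through local exchanges. When the values are integers, the agents aim for the floor or the ceiling of the average. This is the *quantized* average consensus problem.

In some applications the values are measurements, which may be copied freely. In others they count jobs or units of a resource, and learning the average is not enough: the resource itself has to be moved. This mass-conserving form is the one in which quantized consensus was introduced [2].

The two forms differ most when the links are directed and change over time. Information can be sent along every link at once, but a token must be committed to one link. Its sender does not know where the receiver can pass it on, or who else is sending to the same receiver, and the answer may have to travel through the whole network. This paper determines how long balancing takes under these conditions.

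### 1.1 Literature Review

On *undirected* dynamic graphs, polynomial bounds are known. In [3] the authors balance divisible loads in $O(ln^2\log(1/\varepsilon))$ steps. In [4] the authors obtain a nearly quadratic bound for a randomized quantized algorithm. A quadratic lower bound for a restricted class of update rules appears in [5], and obstructions to balancing indivisible loads by pairwise exchanges are studied in [6].

On *directed* graphs, the surplus algorithm of [7] solves quantized averaging over a static topology. The starting point of this paper is the work of Rikos, Hadjicostis and Johansson [1]. Their nodes split their mass into pieces, keep one, and send the others to random out-neighbors. They prove convergence without oscillations on static and dynamic digraphs, point to load balancing as an application, and leave sharper time bounds for future work. Their dynamic bound grows like $(1+\mathcal D^+_{\max})^{l(n-1)}$, where $\mathcal D^+_{\max}$ is the largest out-degree. Extensions to open networks appear in [8]. The general bounds for push-sum on dynamic digraphs are also exponential [9], as are the hitting times of simple random walks on evolving graphs [10].

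If the average only has to be *computed*, linear time is possible with long messages, by flooding identifiers [11] or by using history trees [12, 13]. These algorithms do not transport mass. To our knowledge, the optimal time for transporting it over dynamic digraphs was not known.

Our algorithm borrows several ideas. Moving load downhill under a quadratic potential comes from backpressure and local routing [14, 15], and balancing with outdated values is treated in [16, Section 7.4]. The use of cuts of the sorted state vector follows [3]. Letting indivisible tokens imitate a simulated process is in the spirit of [17].

### 1.2 Main Contributions

The dynamic model of [1] lets each node know the *set* of its out-neighbors, but the probabilities in the algorithm depend only on their *number*. We show that this difference separates cubic from exponential time. Throughout, masses are nonnegative, links are uncapacitated, and the digraph sequence is independent of the nodes' random choices. We call links *labeled* if a node can recognize its out-neighbors.

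**A.** With labeled links, identifiers, known $n$ and long control messages, Algorithm 1 reduces the expected imbalance by a factor $\varepsilon$ in $O(ln^3\log(1/\varepsilon))$ steps (Theorem 1). It reaches exact balance, after which no token moves, in $O(ln^3\log n)$ expected steps. A variant achieves the latter bound for anonymous nodes with no global knowledge (Corollary 1).

**B.** For large $n$ and $2^{-n/25}\le\varepsilon\le1/64$, every algorithm needs $\Omega(ln^3\log(1/\varepsilon))$ steps in the worst case (Theorem 2 and Corollary 3). No linearity, memory or bandwidth restriction is imposed.

**C.** With unlabeled links, every algorithm needs $2^{\Omega(n)}$ steps in the worst case, even on a static digraph (Theorem 3).

**D.** With labeled links, identifiers and known $n$, a deterministic algorithm brings all masses within $16n$ of each other (Corollary 2). For $n\ge256$, none guarantees a gap below $\lfloor n/128\rfloor$ (Theorem 4).

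### 1.3 Outline

Section 2 introduces the model and Section 3 states the problem. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

The network at time step $k=0,1,\dots$ is a digraph $\mathcal G_d[k]=(\mathcal V,\mathcal E[k])$ with $\mathcal V=\{v_1,\dots,v_n\}$ and $n\ge2$. An edge $v_i\to v_j$ in $\mathcal E[k]$ is *active* at step $k$. We write $x^+=\max\{x,0\}$, and $\mathbf 1$ is the all-ones vector.

### 2.2 Agent Operation

At the start of step $k$, node $v_j$ holds $y_j[k]\ge0$ tokens, called its *mass*. During the step it does the following, in order.

1. It observes the labels of its active outgoing links.
2. It sends over each of them a control message and a nonnegative number of tokens, at most $y_j[k]$ in total.
3. It receives what was sent to it.

Tokens that are sent leave the sender, so $S=\sum_j y_j[k]$ is constant. An *algorithm* is any rule for these decisions. It may use the node's entire history and random bits.

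### 2.3 Transmission Strategy

What a node can do depends on its link labels. We use the following assumptions.

- **A1 (labeled links).** Each node has a fixed private label for every other node, with different labels for different nodes. A link always shows the label of its receiver. The node is not told whom a label denotes.
- **A1′ (unlabeled links).** At each step, the active outgoing links of a node are numbered $1,2,\dots$ in an arbitrary order.
- **A2 (joint strong connectivity).** For every $t\ge0$, the union of $\mathcal G_d[k]$ over $tl\le k<(t+1)l$ is strongly connected.

The digraphs and labels are unknown to the nodes and are fixed before the random bits are drawn. Unlike [1], we do not require every window to have the same union graph.

## 3 Problem Formulation

Let $q=S/n$. Following the error measure of [1], define the *imbalance*
$$Y[k]=\sum_j (y_j[k]-\lceil q\rceil)^+ +\sum_j(\lfloor q\rfloor-y_j[k])^+ .$$
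If $q$ is an integer, then $Y[k]=\|y[k]-q\mathbf 1\|_1$. We consider two problems under A1 and A2.

**P1.** Ensure that, with probability one, there is a step $k_0$ such that $Y[k_0]=0$ and no token moves from step $k_0$ on.

**P2.** Determine $T(n,l,\varepsilon)$, the least $k$ for which some algorithm guarantees $\mathbb E\,Y[k]\le\varepsilon Y[0]$ for all initial masses and all admissible sequences. Here the nodes may have identifiers and know $n$.

**Remark 1.** For nonnegative initial states, a solution of P1 also solves the consensus problem of [1], since each node can use its mass as its state. Our lower bounds concern the transport of mass. They do not apply to algorithms that only compute $q$.

## 4 Quantized Averaging over Dynamic Digraphs

We first assume that the nodes have distinct identifiers and know $n$. They need not know $l$. The algorithm has four ingredients.

**Parcels.** Write $S=nL+R$ with $0\le R<n$. Give the target $L+1$ to the $R$ initially heaviest nodes and the target $L$ to the others. All ties are broken by identifier. Matching surpluses to deficits greedily splits the surplus tokens into fewer than $n$ *parcels*, each with its own destination. A parcel travels as a unit and stops when it is delivered.

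The total size of the parcels is at most $Y[0]$. Indeed, if at least $R$ nodes have mass above $L$, the total deficit equals the second sum in $Y[0]$. Otherwise the total surplus equals the first sum.

**Steep edges.** Given $u\in\mathbb R^n$ and $g>0$, let $\rho_i$ be the position of $v_i$ when the nodes are sorted by nonincreasing $u$. An edge $v_i\to v_j$ is *steep* if
$$\rho_j>\rho_i\quad\text{and}\quad u_i-u_j\ge4g(\rho_j-\rho_i). \tag{1}$$

**Virtual tokens.** For each parcel, all nodes simulate the same vector $u$ of virtual token counts. Starting an *attempt* means putting $M=32n^2$ virtual tokens at the parcel's current position and none elsewhere.

**Rounds.** Nodes issue records, marked with their identifiers, and all records are flooded. The records divide the execution into rounds, which each node opens and later closes. Let $H_r$ be the set of edges that are active at some step while their sender has round $r$ open. Let $K_r$ be the set of edges whose receiver has listed the pair (sender, label) in a report of a round before $r$. A node that opens round $r$ knows where each of its links in $K_r$ leads.

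---

**Algorithm 1.** Mass-Conserving Quantized Average Consensus

**Input:** Each node $v_j$ has an identifier, the number $n$, and $y_j[0]$ tokens.

**Initialization:** Each node issues REPORT(0), containing its mass.

**Iteration:** For $k=0,1,\dots$, each node $v_j$ does the following.

1. When it first holds REPORT($r-1$) of all nodes, it opens round $r$ and issues OPEN($r$). Then:
   - 1.1. If $r=1$, it computes the parcels and starts an attempt for each.
   - 1.2. If $r>1$, it updates the vector $u$ of each undelivered parcel. It moves $g$ virtual tokens along every steep edge of $H_{r-1}\cap K_{r-1}$ and deletes those that reach the destination. If at most $M/2$ remain, it starts a new attempt.
   - 1.3. For each undelivered parcel it sets $g=\lfloor\max_i u_i/(16n)\rfloor$. If it holds the parcel, it draws $\xi$ uniformly from $\{1,\dots,u_j\}$.
2. When it first holds OPEN($r$) of all nodes, it issues READY($r$).
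3. When it first holds READY($r$) of all nodes, it closes round $r$ and issues REPORT($r$). The report lists its labels that were active while the round was open, the parcels it sent and their receivers, and all pairs (sender, label) it has received.
4. While round $r$ is open, it handles each parcel for which it drew $\xi$ in this round. It numbers its outgoing edges that are steep for this parcel and lie in $K_r$, in order of first activation during the round. When the $i$th such edge first becomes active, it sends the parcel over it if $(i-1)g<\xi\le ig$.
5. Over every active link it sends all records it holds, together with the pair (own identifier, label of the link).

**Output:** P1 holds.

---

The idea behind Algorithm 1 is as follows. The vector $u/M$ is the probability distribution of a parcel's position, and the nodes make this distribution flow downhill toward the destination. The danger is that many nodes send to the same receiver without knowing of each other. Condition (1) removes this danger. Senders to a common receiver have different ranks, so if there are many, most of them lie far above it.

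**Example 1.** Let $n=4$, let the destination be $v_4$, and suppose $u=(200,190,100,0)$, so that $g=3$. Let $H_r\subseteq K_r$ consist of the cycle $v_1\to v_2\to v_3\to v_4\to v_1$ and the edge $v_1\to v_3$. The edge $v_1\to v_2$ is not steep, because $10<12$. The steep edges are $v_1\to v_3$, $v_2\to v_3$ and $v_3\to v_4$. The next vector is $(197,187,103,0)$, and $\|u\|_2^2$ falls from $86100$ to $84387$. A parcel at $v_3$ is delivered with probability $3/100$.

### 4.1 Convergence of Algorithm 1

We analyze one round of transfers, then the rounds themselves, and then one attempt.

**Lemma 1.** *Let $u\in\mathbb R^n$, $g>0$ and $\Delta=\max u-\min u$. Let $H$ be any set of edges, and obtain $u'$ by moving $g$ along every steep edge of $H$. Then:*

1. *Node $v_i$ sends at most $(u_i-\min u)/4$.*
2. *$\|u'\|_2^2\le\|u\|_2^2$.*
3. *If $(\mathcal V,H)$ is strongly connected and $g\le\Delta/(16n)$, then $\|u'\|_2^2\le\|u\|_2^2-g\Delta/2$.*

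*Proof.* Call $u_i-u_j$ the *drop* and $\rho_j-\rho_i$ the *length* of an edge $v_i\to v_j$. Let $d_i^+$ and $d_i^-$ count the steep edges of $H$ that leave and enter $v_i$. Let $A$ be the sum of the drops of all steep edges of $H$.

The steep edges leaving $v_i$ have distinct positive lengths. If there are any, one has length at least $d_i^+$, and (1) gives part 1. Moreover, their lengths sum to at least $(d_i^+)^2/2$. The same holds for entering edges. Hence, by (1),
$$\sum_i(d_i^+)^2\le \frac A{2g},\qquad \sum_i(d_i^-)^2\le \frac A{2g}.$$
It follows that
$$\|u'\|_2^2=\|u\|_2^2-2gA+g^2\sum_i(d_i^--d_i^+)^2\le\|u\|_2^2-gA,$$
which gives part 2.

For part 3, say that $v_i\to v_j$ *covers* $t$ if $\rho_i\le t<\rho_j$. By strong connectivity, every $t\in\{1,\dots,n-1\}$ is covered by an edge of $H$. Take a minimal family of edges that covers all of them. Of three intervals with a common point, one lies in the union of the other two, so no $t$ is covered three times.

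The lengths in this family therefore sum to less than $2n$, while its drops sum to at least $\Delta$. Its non-steep edges have total drop at most $8gn\le\Delta/2$. Hence $A\ge\Delta/2$. ∎

Call round $r$ *good* if $H_r\subseteq K_r$.

**Lemma 2.** *Under A1 and A2, the sets $H_r$ and $K_r$ do not depend on the draws $\xi$, and:*

1. *All nodes have closed round $r$ by step $3rnl$.*
2. *Every $(\mathcal V,H_r)$ is strongly connected.*
3. *Fewer than $2n^2$ rounds are not good.*

*Proof.* The times at which records are issued and received depend only on the digraph sequence. This gives the first assertion.

Any $nl$ consecutive steps contain $n-1$ complete windows. In each window, a record that is not yet held by all nodes reaches a new node. So a record reaches everyone within $nl$ steps. Each round takes three successive floods, which proves part 1.

For part 2, let $U$ be a nonempty proper subset of $\mathcal V$, and let $v$ be a node of $U$ that opens round $r$ last. Consider the first step at which OPEN($r$) of $v$ is sent out of $U$, say along $w\to w'$. Node $w$ has opened the round by then. No node outside $U$ holds this record yet, so none has issued READY($r$), and $w$ has not closed the round. Thus $w\to w'$ belongs to $H_r$. Since $U$ was arbitrary, $(\mathcal V,H_r)$ is strongly connected.

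For part 3, the receiver of an edge in $H_r$ gets its pair (sender, label) before the sender issues REPORT($r$). The pair therefore appears in the receiver's REPORT($r+1$), and the edge lies in $K_{r'}$ for all $r'\ge r+2$. So each of the $n(n-1)$ possible edges lies in $H_r\setminus K_r$ for at most two values of $r$. ∎

**Lemma 3.** *An attempt ends no later than its $256n^2$-th good round. Conditionally on the history before its start, it delivers the parcel with probability at least $1/2$.*

*Proof.* Fix the round and the node at which the attempt starts. By Lemma 2, the evolution of $u$ is then deterministic. For the analysis, we continue it even if the parcel is delivered.

During the attempt more than $16n^2$ virtual tokens remain, and the destination has none. Hence $\Delta=\max u>16n$ and $g\ge\Delta/(32n)$. Put $\Phi=\|u\|_2^2$, so that $\Phi\le\Delta M$. By Lemma 1, $\Phi$ never increases, and a good round decreases it by at least
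$$\frac{\Delta^2}{64n}\ge\frac{\Phi^2}{64nM^2}.$$
Each good round thus increases $1/\Phi$ by at least $1/(64nM^2)$. After $256n^2$ good rounds we have $\Phi\le M^2/(4n)$, so $\sum_i u_i\le\sqrt{n\Phi}\le M/2$.

We claim that at the start of each round the parcel is at $v_i$ with probability $u_i/M$, for every $v_i$ other than the destination. This is true when the attempt starts. All transfers of a round are complete before any node opens the next one. By Step 4 and Lemma 1(1), a parcel that starts round $r$ at $v_i$ takes each steep outgoing edge in $H_r\cap K_r$ with probability $g/u_i$, and it moves at most once in the round. Each such edge therefore carries probability $g/M$, which matches Step 1.2. This proves the claim.

When the attempt ends, the parcel is undelivered with probability $\sum_i u_i/M\le1/2$. ∎

**Theorem 1.** *Suppose that A1 and A2 hold and that the nodes have identifiers and know $n$. Then Algorithm 1 solves P1, and for every $k$,*
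$$\mathbb E\,Y[k]\le6\cdot2^{-k/(768\,ln^3)}\,Y[0],\qquad \Pr(k_0>k)\le3n\cdot2^{-k/(768\,ln^3)}.$$
*In particular, $\mathbb E\,k_0=O(ln^3\log n)$, whatever the initial masses.*

*Proof.* By Lemma 2, at least $\lfloor k/(3nl)\rfloor-2n^2$ good rounds are complete at step $k$. By Lemma 3, a parcel that is still undelivered has then failed at least
$$\left\lfloor\frac{\lfloor k/(3nl)\rfloor-2n^2}{256n^2}\right\rfloor\ge\frac{k}{768\,ln^3}-1.01$$
consecutive attempts. This has probability at most $3\cdot2^{-k/(768\,ln^3)}$. A union bound over the parcels gives the bound on $k_0$.

The imbalance is at most the $\ell_1$ distance to the targets, which is at most twice the total size of the undelivered parcels. The total size of all parcels is at most $Y[0]$, and the bound on $\mathbb E\,Y[k]$ follows. ∎

**Corollary 1.** *Under A1 and A2, anonymous nodes that know neither $n$ nor $l$ can solve P1 with $\mathbb E\,k_0=O(ln^3\log n)$.*

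*Proof.* Each node generates a private random bit string. At step $k$ it issues, as a record, the prefix of length $\lceil2\log_2(k+2)\rceil$. Let $\nu$ be the number of maximal strings, in the prefix order, among those that a node holds. Maximal strings come from different nodes, so $\nu\le n$. Also, $\nu$ never decreases.

Shorten each maximal string to its shortest prefix that is not a prefix of another maximal string. Once $\nu=n$, these shortened strings never change, and they form distinct identifiers for the $n$ nodes.

A node runs Algorithm 1 with these identifiers and with $\nu$ in place of $n$. It tags the control data of the run with $\nu$ and ignores data with other tags. It skips any instruction that is undefined or needs tokens it does not hold. Whenever $\nu$ grows, it keeps its tokens, abandons the run and issues a record JOIN. It issues REPORT(0), with its current mass, only after it holds JOIN from all $\nu$ identifiers.

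In the run with $\nu=n$, every node has abandoned its earlier runs before any mass is reported. The reported masses are therefore correct. Conditionally on the strings and the earlier draws, Theorem 1 applies from the step at which all these reports exist.

Let $\tau$ be the first step at which the $n$ current prefixes differ. The reports exist by step $\tau+2nl$. Since $\Pr(\tau>k)\le n^2/(k+2)^2$, we have $\mathbb E\,\tau=O(n)$. ∎

**Corollary 2.** *Under the assumptions of Theorem 1, a deterministic algorithm reaches and keeps $\max y-\min y<16n$ within $O(ln^3\log(2+\Delta_0))$ steps, where $\Delta_0$ is the initial gap. If mass is divisible, a deterministic algorithm reduces $V=\|y-q\mathbf 1\|_2^2$ by a factor $\varepsilon\le1/2$ within $O(ln^3\log(1/\varepsilon))$ steps.*

*Proof.* Use the same rounds, with $u$ equal to the actual masses at the start of the round. Send $g$ once over each steep edge of $H_r\cap K_r$. By Lemma 1 this is feasible, and during a round $V$ never exceeds its value at the start of that round. Note that $\Delta^2/2\le V\le n\Delta^2/4$.

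For divisible mass take $g=\Delta/(16n)$. A good round then decreases $V$ by at least $V/(8n^2)$. For tokens take $g=\lfloor\Delta/(16n)\rfloor$. While $\Delta\ge16n$, we have $V\ge n$, and a good round decreases $V$ by at least $V/(16n^2)$. Once $\Delta<16n$, nothing moves. Lemma 2 completes the proof. ∎

**Remark 2.** A node that opens round $r+1$ may discard all records that precede REPORT($r$). If identifiers and labels have $O(\log n)$ bits, the control messages of Algorithm 1 then have $O(n^2\log n)$ bits, apart from round numbers and initial masses.

Short messages still give polynomial time if $n$ and $l$ are known and identifiers and labels lie in $\{1,\dots,n\}$. Open each round for one window, and then flood the $O(n^2)$ words of the reports one at a time, for $nl$ steps each. Lemma 3 is unchanged, so $O(\log(n+S))$-bit messages give $\mathbb E\,k_0=O(ln^5\log n)$.

## 5 Lower Bounds

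In this section the nodes may have identifiers, unbounded memory and unbounded control messages. They may know $n$, $l$ and all initial masses. Under A1, the label of a link may even be the identifier of its receiver.

### 5.1 Labeled Links

The construction arranges nodes of similar expected mass in pairs. In each pair, one member can pass mass downhill and the other can only return it to the top. A sender cannot tell them apart until information has crossed a long path, and by then the network has changed.

**Theorem 2.** *Let $n\ge144$, $b=\lfloor n/12\rfloor$ and $l\ge1$. For every algorithm, all initial masses with integer average, and every $k$, there is a sequence satisfying A1 and A2, with in-degrees and out-degrees at most two at every step, such that*
$$\mathbb E\,Y[k]\ge\frac1{16}\,e^{-8k/(lb^3)}\,Y[0]-b^2(2/3)^b\,S .$$

*Proof.* Put $h=3b$ and $p=n-2h$, so that $p\ge2h$ and $n\le13b$. We construct a random sequence that is independent of the algorithm's random bits, and prove the bound on average over it.

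*Step 1: the digraphs.* Time is divided into phases of $hl$ steps. At the start of a phase, let $e$ be the expectation of $y-q\mathbf 1$ given the digraphs of the earlier phases. This vector is a function of those digraphs only. Sort the nodes by nonincreasing $e$. Call the first $p$ nodes $w_1,\dots,w_p$, and group the others into consecutive pairs $1,\dots,h$.

In each pair $j$, an independent fair coin names one member the *forwarder* $f_j$ and the other the *returner* $r_j$. Put $f_0=w_p$. The digraph of the phase consists of:

- the path $w_1\to\dots\to w_p$;
- edges from $f_j$ to both members of pair $j+1$, for $0\le j<h$;
- the edges $r_j\to w_j$ for $1\le j\le h$, and the edge $f_h\to w_1$.

It is strongly connected and has degrees at most two. It is used at the $h$ steps of the phase that are multiples of $l$. The other steps have no edges.

*Step 2: senders cannot see the next coin.* Fix $0\le j<h$. For $0\le t<h$, let $U_t$ consist of pairs $1,\dots,j$ and the nodes $w_i$ with $i>h+t$. Each $U_t$ contains $w_p$ and $f_j$. The edges incident to $U_t$ do not depend on the coin of pair $j+1$, and all in-neighbors of $U_{t+1}$ lie in $U_t$.

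By induction, what the nodes of $U_t$ send at the $(t+1)$-th use of the digraph does not depend on that coin. In particular, throughout the phase, the amounts that $f_j$ sends to the two members of pair $j+1$ are independent of their roles.

*Step 3: a potential.* Define
$$\delta_i=\begin{cases}\min\{1,(3/2)^{i-b}\},&2\le i\le2b,\\0,&\text{otherwise},\end{cases}\qquad C_j=\sum_{i<j}\delta_i .$$
Consider the list of $n$ *costs* made of $p$ zeros and two copies of each of $C_1,\dots,C_h$. For a vector $x$ with sum zero, let
$$\Psi(x)=\max_c\Big(-\sum_v c(v)\,x_v\Big),$$
where $c$ ranges over all assignments of this list to the nodes. The maximum gives the smallest costs to the largest entries. Summation by parts then shows that $\Psi(x)=\sum_j\delta_jP(p+2j)$, where $P(i)$ is the sum of the $i$ largest entries.

The function $P$ is concave, vanishes at $0$ and $n$, and has maximum $\|x\|_1/2$. For $2\le j\le2b$, the point $p+2j$ is at distance at least $2b$ from both ends, so $P(p+2j)\ge b\|x\|_1/n\ge\|x\|_1/13$. Since $b\le\sum_j\delta_j\le2b$, we obtain
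$$\frac b{13}\|x\|_1\le\Psi(x)\le b\,\|x\|_1 . \tag{2}$$

Now assign costs by role:
$$c^*(w_i)=0,\qquad c^*(r_j)=C_{j-2},\qquad c^*(f_j)=C_{j+2}.$$
This uses the same list, because $C_j=0$ for $j\le2$ and $C_j$ is constant for $j\ge h-1$. It is also consistent for $f_0=w_p$, because $C_2=0$.

*Step 4: assigning by role loses little.* Let $z_j$ be the sum of $e$ over pair $j$, so that $z_1\ge\dots\ge z_h$. Averaging over the coins and using $\delta_i\le1$,
$$\begin{aligned}\Psi(e)+\mathbb E\sum_vc^*(v)e_v&=\sum_{j=1}^h z_j\Big(\frac{C_{j-2}+C_{j+2}}2-C_j\Big)\\&=\frac12\sum_{i=2}^{2b}\delta_i\,(z_{i-1}+z_i-z_{i+1}-z_{i+2})\\&\le2\,(z_1-z_{2b+2}).\end{aligned}$$
At least $6b$ nodes precede pair 1, so $z_1\le\|e\|_1/(6b)$. There are $b-1$ pairs from pair $2b+2$ on, so $-z_{2b+2}\le\|e\|_1/(2(b-1))$. As $b\ge12$, the last line of the display is at most $3\|e\|_1/(2b)$. By (2),
$$-\mathbb E\sum_vc^*(v)e_v\ge\lambda\,\Psi(e),\qquad\lambda=1-\frac{20}{b^2}. \tag{3}$$

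*Step 5: transfers gain almost nothing.* We bound the expected change of the total cost $\sum_vc^*(v)y_v$ during the phase. A transfer into a path node cannot increase it. By Step 2, a token sent by $f_j$ to pair $j+1$ changes it, in expectation, by
$$\frac{C_{j-1}+C_{j+3}}2-C_{j+2}=\frac{\delta_{j+2}-\delta_{j+1}-\delta_j-\delta_{j-1}}2 .$$
For $j\ge2$ this is nonpositive, since $\delta_{j+1}+\delta_j\ge(\tfrac23+\tfrac49)\delta_{j+2}$. For $j\in\{0,1\}$ it is at most $\eta=2(2/3)^b$. At most $S$ tokens move in one step. The expected total cost therefore grows by at most $Sh\eta$ during the phase.

*Step 6: conclusion.* Let $e'$ be the expectation of $y-q\mathbf 1$ at a later step of the phase or at its end, now also given the new coins. By definition, $\Psi(e')\ge-\sum_vc^*(v)e'_v$. The masses at the start of the phase are independent of the new coins. So (3) and Step 5 give
$$\mathbb E\,\Psi(e')\ge\lambda\Psi(e)-Sh\eta .$$
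Write $e[k]$ for the expectation of $y[k]-q\mathbf 1$ given the digraphs. Iterating over the phases,
$$\mathbb E\,\Psi(e[k])\ge\lambda^{\lceil k/(hl)\rceil}\,\Psi(e[0])-\frac{Sh\eta\, b^2}{20}. \tag{4}$$

By convexity and (2), the expectation of $Y[k]$ given the digraphs is at least $\|e[k]\|_1\ge\Psi(e[k])/b$. Also, $\Psi(e[0])\ge bY[0]/13$. Finally, $b\ge12$ gives $\lambda\ge13/16$ and $\lambda\ge e^{-24/b^2}$. Substituting in (4) proves the bound on average, and hence for some fixed sequence. ∎

**Corollary 3.** *For all sufficiently large $n$, all $l\ge1$ and $2^{-n/25}\le\varepsilon\le1/64$,*
$$T(n,l,\varepsilon)=\Theta\big(ln^3\log(1/\varepsilon)\big).$$
*If also $\varepsilon\le1/n$, the optimal worst-case time for reaching $Y=0$ with probability $1-\varepsilon$ has the same order.*

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, put $S=n$ tokens on one node. Then $Y[0]\ge S$, and $Y[0]$ is the largest possible imbalance. So either guarantee at step $k$ implies $\mathbb E\,Y[k]\le\varepsilon Y[0]$. For large $n$ we have $b^2(2/3)^b\le2^{-n/25}\le\varepsilon$. Theorem 2 then gives $e^{-8k/(lb^3)}\le32\varepsilon$, that is, $k\ge\frac{lb^3}8\log\frac1{32\varepsilon}$ with the natural logarithm. ∎

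**Remark 3.** The proof of Theorem 2 does not use indivisibility. It also holds for divisible mass, with $Y=\|y-q\mathbf 1\|_1$. In the range of Corollary 3, directed links thus raise the quadratic dependence on $n$ obtained in [3] to a cubic one.

**Remark 4.** Under A2, the cubic barrier also applies to every retuning of the transmission probabilities of [1], for nonnegative initial states. That algorithm doubles the masses, and each node keeps a piece equal to its state. For an integer average, correct states therefore force every node to hold at least half of the average mass.

Let all mass start at one node, and let $\Psi_0$ be the initial potential. Since $\Psi$ is convex, symmetric and positively homogeneous, $\Psi(y-q\mathbf 1)$ is always at most $\Psi_0$. It is at most $\Psi_0/2$ when every node holds at least half of the average. By (4) and Jensen's inequality, for some sequence this event has probability $O(k/(ln^3)+n^{-2})$ at step $k$.

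### 5.2 Unlabeled Links

The next proof uses the classical digraph on which a random walk has exponential hitting time. Without labels, no amount of control traffic helps on this digraph.

**Theorem 3.** *Let $n\ge3$. There is a static strongly connected digraph with the following property under A1′. If all $S$ tokens start at $v_1$, then for every algorithm and every $k$, some sequence of link numberings makes the probability that $v_n$ receives a token before step $k$ at most $Sk\,2^{2-n}$. For $S=n$, reaching $Y=0$ with probability $1/2$ therefore takes at least $2^{n-3}/n$ steps in the worst case.*

*Proof.* Take the edges $v_j\to v_{j+1}$ for $j<n$ and $v_j\to v_1$ for $j>1$. At every step, order the two links of each of $v_2,\dots,v_{n-1}$ by a fresh fair coin. For the analysis, number the tokens, and let a node assign its tokens to link numbers in a fixed order.

A node decides before it can learn the current coin. So whenever a token leaves one of $v_2,\dots,v_{n-1}$, it advances with conditional probability $1/2$. To reach $v_n$, a token must leave $v_1$ at some step and then advance $n-2$ times in a row. A union bound over the tokens and the departure steps gives the bound on average over the numberings, and hence for one of them. ∎

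The uniform probabilities of [1] ignore labels. The exponential dependence on $n$ is therefore a property of that algorithm, and not only of its analysis.

### 5.3 Deterministic Algorithms

Finally, we show that Algorithm 1 needs its random draws, and that the gap in Corollary 2 is optimal up to a constant factor.

**Theorem 4.** *Let $n\ge256$ and $m=\lfloor n/128\rfloor$. There are initial masses such that, for every deterministic algorithm under A1, some sequence of strongly connected digraphs keeps $\min y[k]=0$ and $\max y[k]\ge m$ for all $k$.*

*Proof.* Let the initial vector $\sigma$ have 64 nodes of each mass $0,\dots,m-1$, and mass $m$ at all other nodes. For an integer $a$, put $F_y(a)=\sum_j(a-y_j)^+$. We maintain the invariant
$$F_y(a)\ge F_\sigma(a)\quad\text{for all integers }a. \tag{5}$$
At $a=1$, it shows that some node is empty. Since $\sum_j(y_j-a)^+=F_y(a)+S-na$, at $a=m-1$ it shows that $\max y\ge m$. The invariant is automatic for $a\le0$ and for $a\ge m$.

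*The next digraph.* Suppose that $y$ satisfies (5). Sort the nodes by nonincreasing mass. The first node, $f_0$, forms group 0. The others form consecutive groups of two, except that the last group may have three.

Choose forwarders in order. Give $f_j$ edges to all members of group $j+1$. This determines what $f_j$ sends, and we let $f_{j+1}$ be a member that receives the least. The last forwarder and all non-forwarders get one edge, to $f_0$. The digraph is strongly connected. Let $y'$ be the resulting masses.

Fix $1\le a<m$ and let $s=F_y(a)-F_\sigma(a)\ge0$. We must show that $F_y(a)-F_{y'}(a)\le s$. Let $J\ge1$ be the first group that contains a node of mass below $a$.

*Case $s\ge6m$.* Groups $J$ and $J+1$ contribute at most $5a$ to $F_y(a)$. The later groups have masses below $a$, and they receive from outside only the fewer than $a$ tokens of $f_{J+1}$. So $F_y(a)-F_{y'}(a)\le6a\le s$.

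*Case $s<6m$.* Let $N_y(w)=F_y(w)-F_y(w-1)$, the number of nodes with mass below $w$. We have $N_\sigma(w)\ge64w$ for $1\le w\le2m$, with equality for $w\le m$. Invariant (5) at $a-1$ gives $N_y(a)\le64a+s$. For $1\le d\le m$, invariant (5) at $a+d$ gives
$$d\,N_y(a+d)\ge\sum_{w=a+1}^{a+d}N_y(w)\ge64\,d\,(a+d/2)-s .$$
Hence at least $32d-2s$ nodes have mass in $[a,a+d)$. Taking $d=\lceil(t+2s)/32\rceil$, we find that for $t\le20m$, the $t$th lightest node of mass at least $a$ exceeds $a$ by at most $(t+2s)/32$. Also, at least $n-70m\ge58m$ nodes have mass at least $a$, so $J\ge28m$.

Give weight $\alpha=1$ to all nodes in groups $J,J+1,\dots$. Give weight $2^{-i}$ to $f_{J-1-i}$ for $0\le i<J$, and weight zero to the remaining nodes. Each forwarder other than $f_0$ receives at most half of what its predecessor sends. So only transfers into $f_0$ can increase $\sum_j\alpha_jy_j$, and they add at most $S2^{1-J}$. Using $F_{y'}(a)\ge\sum_j\alpha_j(a-y'_j)$, we get
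$$F_y(a)-F_{y'}(a)\le\sum_j\alpha_j(y_j-a)^++S2^{1-J}.$$

Group $J$ has at most two nodes of mass at least $a$, and they have $t\le2$. The forwarder $f_{J-1-i}$ has $t\le2i+4$. Forwarders with $2i+4>20m$ have weight at most $2^{1-10m}$. The right side is therefore at most
$$\frac{2(2+2s)+\sum_{i\ge0}2^{-i}(2i+4+2s)}{32}+S\,2^{2-10m}=\frac12+\frac s4+S\,2^{2-10m}.$$
Since $S\le256m^2$ and $m\ge2$, this is less than $s+1$. The difference $F_y(a)-F_{y'}(a)$ is an integer, so it is at most $s$.

Thus $y'$ satisfies (5). Because the algorithm is deterministic, the whole sequence can be fixed in advance. ∎

## 6 Conclusions

We have studied quantized averaging when the mass itself must be moved over a dynamic digraph. With labeled links, identifiers and known $n$, the optimal worst-case time is $\Theta(ln^3\log(1/\varepsilon))$, for large $n$ and $2^{-n/25}\le\varepsilon\le1/64$. Anonymous nodes with labeled links and no global knowledge reach exact balance in $O(ln^3\log n)$ expected steps. Without labels the worst-case time is exponential, and without randomization a gap of order $n$ can persist forever.

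Three questions remain open. The worst-case expected time to exact balance is determined only up to a factor $\log n$. The matching lower bound does not cover arbitrarily small $\varepsilon$. Finally, we do not know whether cubic time can be achieved with control messages of logarithmic length.

## References

[1] A. I. Rikos, C. N. Hadjicostis, K. H. Johansson. Fast quantized average consensus over static and dynamic directed graphs. arXiv:2103.05172, 2021.

[2] A. Kashyap, T. Başar, R. Srikant. Quantized consensus. *Automatica*, 43(7), 2007.

[3] A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Trans. Automatic Control*, 54(11), 2009.

[4] T. Başar, S. R. Etesami, A. Olshevsky. Convergence time of quantized Metropolis consensus over time-varying networks. *IEEE Trans. Automatic Control*, 61(12), 2016.

[5] A. Olshevsky, J. N. Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. *IEEE Trans. Automatic Control*, 56(11), 2011.

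[6] M. Dinitz, J. Fineman, S. Gilbert, C. Newport. Load balancing with bounded convergence in dynamic networks. *IEEE INFOCOM*, 2017.

[7] K. Cai, H. Ishii. Quantized consensus and averaging on gossip digraphs. *IEEE Trans. Automatic Control*, 56(9), 2011.

[8] J. Hu, K. H. Johansson, A. I. Rikos. Distributed coordination algorithms with efficient communication for open multi-agent systems with dynamic communication links and processing delays. arXiv:2603.08038, 2026.

[9] A. Nedić, A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Trans. Automatic Control*, 60(3), 2015.

[10] C. Avin, M. Koucký, Z. Lotker. How to explore a fast-changing world. *ICALP*, 2008.

[11] F. Kuhn, N. Lynch, R. Oshman. Distributed computation in dynamic networks. *STOC*, 2010.

[12] G. Viglietta. History trees and their applications. arXiv:2404.02673, 2024.

[13] G. A. Di Luna, G. Viglietta. Computation in anonymous directed dynamic networks: exact worst-case termination time and network-wise intractability. arXiv:2611.01761, 2026.

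[14] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control*, 37(12), 1992.

[15] B. Awerbuch, T. Leighton. Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks. *STOC*, 1994.

[16] D. P. Bertsekas, J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[17] H. Akbari, P. Berenbrink, T. Sauerwald. A simple approach for adapting continuous load balancing processes to a discrete setting. *PODC*, 2012.
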